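# On the Possible Out-of-Sample Performance Gaps Between Stochastic Dynamic Programming and Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keehan, Philpott, and Anderson (2025) relate the relative performance of sample-based stochastic dynamic programming (SDP) and model predictive control (MPC) to concavity, skewness, and sample size. We determine how far such relations can hold in general. For discounted problems with noise in $[0,1]$, a compact state space, and unique optimal decisions, the expected out-of-sample cost difference between the methods is a continuous function of the sample size and the true distribution, and it obeys three elementary laws. We prove that every continuous function obeying these laws is a uniform limit of such cost differences. The approximation holds over all sample sizes and all distributions at once. It uses only single-product selling problems with convex costs and stage-dependent coefficients, each of which has both a concavity-preserving and a convexity-preserving formulation. We also give a stationary convex problem on which, at discount factor $0.99$, MPC strictly outperforms SDP under every nondegenerate distribution on $[0,1]$ for every sample size from 3 to 194.

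**Key words:** Sample average approximation, stochastic dynamic programming, model predictive control, out-of-sample performance.

## 1. Introduction

A decision maker who holds $N$ samples of a recurring random quantity can plan with their empirical distribution or with their average alone. The first choice gives sample-based stochastic dynamic programming (SDP), and the second gives a simple form of model predictive control (MPC). Although MPC discards information, it sometimes performs better under the true distribution.

Keehan et al. (2025) offer two explanations. First, MPC solves a distributionally robust problem when its Bellman operator preserves concavity in the noise, and an optimistic problem when the operator preserves convexity. This suggests that the concave case favors MPC. Second, in a model of selling inventory at random prices, MPC does better when prices are right skewed and the sample is small. For exponential prices its advantage is unbounded as the discount factor tends to one.

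Keehan et al. present these explanations as guidance, and one would like to turn them into general theorems. For example, one might hope to show that some distributions favor MPC in every concave problem, or that SDP stays ahead once it has overtaken MPC. We therefore ask:

> *Which functions of the sample size and the true distribution can be the difference in performance between SDP and MPC?*

We answer this question up to uniform approximation, for problems with noise in $[0,1]$, a compact state space, and unique optimal decisions. Apart from continuity there are exactly three restrictions:

1. The methods tie when the noise is deterministic.
2. SDP is at least as good in the large-sample limit.
3. When the noise takes two equally likely values, the difference at $N=2$ is half of its large-sample limit.

The restrictions are easy to verify. Our main result is that there are no others, even among convex single-product selling problems with stage-dependent coefficients. In such a problem MPC can win on left-skewed prices and lose on right-skewed prices. It can also win at precisely the odd primes below 1000, simultaneously for every price distribution with variance at least $0.01$.

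Earlier comparisons give sufficient conditions, asymptotic orderings, or particular examples. Anderson and Philpott (2022) and Gotoh et al. (2021) study when a robust or optimistic perturbation improves on sample average approximation (SAA). Lam (2021) and Elmachtoub et al. (2023) establish large-sample orderings between SAA and its competitors, and Chen et al. (2026) study the asymptotics of empirical dynamic programming. For static problems, Basu et al. (2021) examine whether SAA can be dominated in Gaussian models, and Jiang and Pananjady (2026) show that its error can be arbitrarily large at every sample size. More data can also make empirical optimization worse (Loog et al. 2019, Besbes and Mouchtaki 2023).

The closest result in spirit is that of Chen et al. (2021), who prescribe the rises and falls of a regression error as a function of dimension by designing the distribution. Here we design a single problem that has prescribed behavior under all distributions. We know of no earlier characterization of this kind for SDP and MPC. Its form recalls the characterization of excess demand functions by Sonnenschein (1972) and Debreu (1974), and that of optimal growth policies by Boldrin and Montrucchio (1986).

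Section 2 defines the performance gap, and Section 3 gives the three laws. Section 4 states the converse and its consequences. Section 5 treats comparisons that hold exactly under every distribution, and Section 6 discusses limitations. Proofs appear in the appendices.

## 2. Stochastic Optimal Control

We use the model of Keehan et al. (2025) with noise set $\Xi=[0,1]$. Given an initial state $x^1\in\mathcal X$ and a discount factor $\beta\in(0,1)$, the problem is

$$
\text{minimize}\quad \mathbb E\Big[\sum_{t=1}^\infty\beta^{t-1}\varphi(x^t,x^{t+1},\xi^t)\Big]\quad\text{subject to}\quad x^{t+1}\in\mathcal Y(x^t,\xi^t). \tag{SOC}
$$

The variables $\xi^t$ are independent with common distribution $P$, and $x^{t+1}$ is chosen after $\xi^t$ is observed.

Let $\mathcal M$ be the set of probability distributions on $[0,1]$. It is a compact metric space under the Wasserstein distance $W_1$, which metrizes weak convergence. We write $\mu(Q)$ and $\sigma^2(Q)$ for the mean and variance of $Q\in\mathcal M$, and $\delta_\xi$ for a point mass. A distribution is *nondegenerate* if it is not a point mass. It is a *fair coin* if it puts probability $1/2$ on each of two distinct points.

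A planner who uses the model $Q\in\mathcal M$ solves

$$
v_Q(x,\xi)=\min_{y\in\mathcal Y(x,\xi)}\big\{\varphi(x,y,\xi)+\beta\,\mathbb E_Q[v_Q(y,\xi')]\big\}. \tag{1}
$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is compact and convex. The mapping $\mathcal Y$ is continuous with nonempty compact values in $\mathcal X$, and $\varphi$ is continuous. The minimizer $y_Q(x,\xi)$ in (1) is unique for every $(Q,x,\xi)$.

This is the standing assumption of Keehan et al., with compactness and uniqueness added. Uniqueness ensures that no comparison depends on tie breaking. When future noise has distribution $Q$, the policy $y_Q$ is optimal from every $(x,\xi)$ among all nonanticipative policies (Bertsekas and Shreve 1996).

### 2.1. The Performance Gap

Let $J(Q,P)$ be the expected cost of $y_Q$ from $x^1$ when the true distribution is $P$. Draw $N$ independent samples from $P$, with empirical distribution $P_N$ and average $\mu_N$. SDP uses the model $P_N$, and MPC uses $\delta_{\mu_N}$.

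The methods coincide when $N=1$, so we take $N$ in $\mathcal N=\{2,3,\ldots\}\cup\{\infty\}$, viewed as a compact space in the usual way.

**Definition 1.** For a continuous function $K$ on $\mathcal M\times\mathcal M$, let

$$
\Gamma K(N,P)=\begin{cases}\mathbb E\big[K(P_N,P)-K(\delta_{\mu_N},P)\big],&N<\infty,\\ K(P,P)-K(\delta_{\mu(P)},P),&N=\infty.\end{cases}
$$

The *performance gap* of a problem is $\Delta=\Gamma J$.

A positive gap means that MPC outperforms SDP. The operator $\Gamma$ is linear and satisfies $\|\Gamma K\|\le2\|K\|$ in the supremum norm. It sends to zero every function that depends on its first argument only through the mean.

Following Keehan et al., the Bellman operator of MPC is *concavity preserving* if it maps some nonempty closed set of continuous functions, all concave in $\xi$, into itself. *Convexity preserving* is defined in the same way. Their Proposition 1 states that concavity is preserved whenever $\mathcal Y$ does not depend on $\xi$ and $\varphi$ is concave in $\xi$.

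## 3. Three Laws of Out-of-Sample Performance

**Proposition 1.** *Under Assumption 1, the function $J$ is continuous. The gap $f=\Delta$ is continuous on $\mathcal N\times\mathcal M$ and satisfies*

- **(L1)** *$f(N,P)=0$ for every $N$ if $P$ is a point mass;*
- **(L2)** *$f(\infty,P)\le0$ for every $P$;*
- **(L3)** *$f(2,P)=\tfrac12f(\infty,P)$ if $P$ is a fair coin.*

Law (L2) is the familiar nonnegativity of the value of the stochastic solution (Birge 1982). Law (L3) holds because two tosses of a fair coin either agree, in which case the methods coincide, or reproduce the true distribution exactly.

## 4. Revenue Optimization With Seasonal Prices

Consider a merchant who sells a single product over $T$ stages. The price in stage $t$ is $\alpha_t\xi^t$, where $\alpha_t\ge0$ is a known seasonal factor. Sales $u^t$ are limited by a capacity $\bar u_t\ge0$ and incur a transaction cost $\lambda_t(u^t)^2$, with $\lambda_t>0$. The remaining inventory incurs a continuous convex cost $C_t$, which need not be increasing. Starting from $x^1=\sum_t\bar u_t$, the merchant solves

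$$
\begin{aligned}
\text{minimize}\quad&\mathbb E\Big[\sum_{t=1}^T\beta^{t-1}\big(-\alpha_t\xi^tu^t+\lambda_t(u^t)^2+C_t(x^{t+1})\big)\Big]\\
\text{subject to}\quad&x^{t+1}=x^t-u^t,\qquad 0\le u^t\le\bar u_t .
\end{aligned}\tag{2}
$$

We call (2) a *selling problem*. It becomes an instance of (SOC) with a two-dimensional state when the date is included in the state.

**Lemma 1.** *Every selling problem can be written as an instance of (SOC) that satisfies Assumption 1 and has a concavity-preserving MPC Bellman operator. Adding a suitable constant multiple of $\xi^2$ to its stage cost makes the operator convexity preserving and leaves the gap unchanged.*

Our main result is the converse of Proposition 1.

**Theorem 1.** *Fix $\beta\in(0,1)$. The following are equivalent for a function $f:\mathcal N\times\mathcal M\to\mathbb R$.*

1. *The function $f$ is continuous and satisfies (L1)–(L3).*
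2. *The function $f$ is a uniform limit of gaps of problems satisfying Assumption 1.*
3. *For every $\varepsilon>0$ there is a selling problem with*
$$|\Delta(N,P)-f(N,P)|\le\varepsilon\qquad\text{for all }N\in\mathcal N\text{ and }P\in\mathcal M.$$

Suppose that a property of the gap is preserved under uniform limits and holds for all concavity-preserving problems satisfying Assumption 1. By Theorem 1 and Lemma 1, it already follows from continuity and (L1)–(L3). The same is true of the convexity-preserving class.

### 4.1. Sample Size and Skewness

**Corollary 1.** *Fix $\beta\in(0,1)$.*

*(i) Let $S\subset\{3,4,\ldots\}$ be finite and let $v>0$. There is a selling problem such that, for every $P$ with $\sigma^2(P)\ge v$, we have $\Delta(N,P)\ge1$ for $N\in S$ and $\Delta(N,P)\le-1$ for all other $N\in\mathcal N$.*

*(ii) Let $A$ and $B$ be disjoint closed subsets of $\mathcal M$ containing no point mass, and let $n\ge3$. There is a selling problem such that, for all $3\le N\le n$, we have $\Delta(N,\cdot)\ge1$ on $A$ and $\Delta(N,\cdot)\le-1$ on $B$.*

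*(iii) Given $P$ and a finite $N\ge2$, SDP is at least as good as MPC on every selling problem if and only if $P$ is a point mass, or $N=2$ and $P$ is a fair coin.*

Part (i) shows that there need not be a single sample size at which SDP overtakes MPC. In part (ii), take $A$ and $B$ to be the distributions whose third central moment is at most $-0.001$ and at least $0.001$, respectively. The effect of price skewness is then the reverse of that observed by Keehan et al.

### 4.2. The Construction

Let $\mathcal G_0$ consist of the finite sums of functions of the form

$$
P\mapsto\mathbb E_P\big[F(a_1\xi_1+\cdots+a_n\xi_n)\big], \tag{3}
$$

where the $\xi_i$ are independent, the $a_i$ are nonnegative, and $F:\mathbb R\to\mathbb R$ is continuous and nondecreasing. Let $\mathcal G$ be the uniform closure of $\mathcal G_0$. A function in $\mathcal G$ represents the opportunity cost of selling now. Higher future prices induce larger future sales, which raise the marginal value of inventory.

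For $g\in\mathcal G$, consider choosing $w\in[0,1]$ at cost $\frac12w^2+wg(P)$. A planner with model $Q$ chooses $w_g(Q)$ and incurs the true cost $K_g(Q,P)$, where

$$
w_g(Q)=(-g(Q))_{[0,1]},\qquad K_g(Q,P)=\tfrac12w_g(Q)^2+w_g(Q)g(P).
$$

Here $(\cdot)_{[0,1]}$ denotes projection onto $[0,1]$. One inventory variable can carry any finite number of these decisions.

**Proposition 2.** *Let $g_1,\ldots,g_r\in\mathcal G_0$, let $\gamma_1,\ldots,\gamma_r>0$, and let $\varepsilon>0$. There are a selling problem and a continuous function $H$ such that*

$$
\Big|J(Q,P)-H(P)-\sum_{j=1}^r\gamma_jK_{g_j}(Q,P)\Big|\le\varepsilon\qquad\text{for all }Q,P\in\mathcal M.
$$

The second step shows that these decisions suffice, although each is monotone in the prices and none is told the sample size.

**Proposition 3.** *The closed convex cone $\mathcal K$ generated by $\{\Gamma K_g:g\in\mathcal G_0\}$ contains every continuous function satisfying (L1)–(L3).*

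Its proof uses duality and a linear independence property of the laws of $P_2,P_3,\ldots$. The fair coin at $N=2$ is the only nondegenerate exception to that property, which explains why there is no fourth law.

## 5. Comparisons Under Every Distribution

The gap vanishes at point masses, so uniform approximation cannot fix its sign under all nondegenerate distributions at once. We settle this case with an explicit stationary problem.

A firm has one unit of capacity, which earns $\xi^2/4$ per stage. In stage 1 it may convert a share $s$ of this capacity at cost $s^2/2$. Conversion pays a bonus in stage 3, equal to $s$ times the square of that stage's price. Converted capacity supports a position $z$, which is bought at half the current price and sold at the next price.

Formally, the state is $x=(e,s,d_1,d_2,z)$, where $e$ is the capacity still eligible for conversion and $d_1,d_2$ delay the bonus. Set $x^1=(1,0,0,0,0)$ and

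$$
\begin{aligned}
\mathcal X&=\{e,s\ge0,\ \ e+s\le1,\ \ d_1,d_2\in[0,1],\ \ -s\le z\le2s\},\\
\mathcal Y(x)&=\{x':\ e'=0,\ \ s\le s'\le s+e,\ \ d_1'=s'-s,\ \ d_2'=d_1,\ \ -s\le z'\le2s\},\\
\varphi(x,x',\xi)&=\frac{(s'-s)^2}2+\frac{z'^2}{4s'}+\Big(\frac{z'}2-z\Big)\xi-\Big(\frac{1-s}4+d_2\Big)\xi^2,
\end{aligned}\tag{4}
$$

with $0/0=0$. The constraints are linear and do not involve $\xi$. The cost is convex in $(x,x')$ and concave in $\xi$, so the MPC Bellman operator is concavity preserving. None of these data depend on $\beta$, $N$, or $P$.

**Theorem 2.** *Problem (4) satisfies Assumption 1. Let $h=\beta/(1-\beta)$, and let $P\in\mathcal M$ have variance $\sigma^2$ and fourth central moment $m_4$. The cost of MPC exceeds the optimal cost by $\beta^4\sigma^4/2$, and for finite $N\ge2$,*

$$
\Delta(N,P)=\frac{\beta^4(N-1)}{N^3}\left[\Big(h+\frac{N-1}2\Big)(m_4-\sigma^4)+\Big(h(N-2)-\frac{(N+2)(N-1)}2\Big)\sigma^4\right]. \tag{5}
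$$

*Consequently, MPC strictly outperforms SDP under every nondegenerate $P\in\mathcal M$ if and only if $2h(N-2)>(N+2)(N-1)$.*

At $\beta=0.99$, the value used in the experiments of Keehan et al., the condition is $3\le N\le194$.

For any fixed $N\ge3$ and any nondegenerate $P\in\mathcal M$, the excess cost of SDP grows like $1/(1-\beta)$ as $\beta\to1$, while that of MPC is at most $1/32$. Proposition 4 of Keehan et al. obtains an unbounded advantage from exponential prices. On problem (4) it requires neither skewness nor a tail. The growth rate is the largest that bounded stage costs allow, and (L2) and (L3) show that $N=2$ cannot be included.

For a fixed discount factor, an upper limit on the sample size is also unavoidable.

**Proposition 4.** *Let Assumption 1 hold. If there are infinitely many $N$ such that $\Delta(N,P)\ge0$ for all $P\in\mathcal M$, then $\Delta$ is identically zero.*

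This also shows that approximation cannot be replaced by equality in Theorem 1. The function equal to $\sigma^2(P)/N$ for $3\le N<\infty$, and to zero otherwise, satisfies the three laws but is not itself a gap.

## 6. Discussion

The robust interpretation of MPC gives a valid bound on its cost when the true mean is known. Theorem 1 shows that this interpretation does not extend to a general ranking against SDP. The concavity-preserving and convexity-preserving classes have the same closure of possible gaps. Any comparison that goes beyond the three laws and is preserved under uniform limits must use further structure of the problem.

Such structure exists in particular models. In the stationary selling model of Keehan et al., for example, the two policies agree on the support of any two-point distribution, so Theorem 1 does not hold within that model. Our selling problems add transaction costs, capacities, nonmonotone inventory costs, and seasonal coefficients that range over many orders of magnitude. We do not know whether a constant price factor would suffice.

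We also give no bound on the horizon needed for a given accuracy. It cannot be bounded independently of the target $f$, since the gap of a $T$-stage problem is a polynomial of degree at most $N+T$ along each line segment in $\mathcal M$.

## Appendix A. Proofs of Proposition 1 and Lemma 1

**Proof of Proposition 1.** Regard the right-hand side of (1) as an operator on continuous functions of $(Q,x,\xi)$. By Berge's maximum theorem it preserves continuity, and it is a contraction. Hence $v_Q(x,\xi)$ is jointly continuous, and so is the unique minimizer $y_Q(x,\xi)$.

The stage-$t$ cost under $y_Q$ is therefore continuous in $(Q,\xi^1,\ldots,\xi^t)$. Its expectation under $P$ is continuous in $(Q,P)$. The discounted series converges uniformly, so $J$ is continuous.

Now let $K$ be any continuous function on $\mathcal M\times\mathcal M$. For each $N$, the function $\Gamma K(N,\cdot)$ is continuous. Writing $W_1$ as the integrated absolute difference of distribution functions gives

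$$
\mathbb E|\mu_N-\mu(P)|\le\mathbb E\,W_1(P_N,P)\le\frac1{2\sqrt N}.
$$

Since $K$ is uniformly continuous, $\Gamma K(N,\cdot)\to\Gamma K(\infty,\cdot)$ uniformly. Thus $\Gamma K$ is continuous on $\mathcal N\times\mathcal M$.

A constant sample has $P_N=\delta_{\mu_N}$, which gives (L1). For a fair coin and $N=2$, the sample is constant with probability $1/2$, and otherwise $P_2=P$. This gives (L3). Both laws therefore hold for every $\Gamma K$. Finally, $J(P,P)\le J(Q,P)$ for all $Q$, which gives (L2) for $\Gamma J$. ∎

**Proof of Lemma 1.** Set $\alpha_{T+1}=\bar u_{T+1}=0$, $C_{T+1}=0$, and $\lambda_{T+1}=1$. Interpolate all data linearly to real dates $\theta\in[1,T+1]$. Use the state $(\theta,x)\in[1,T+1]\times[0,x^1]$ and the constraints

$$
\theta'=\min\{\theta+1,T+1\},\qquad (x-\bar u_\theta)_+\le y\le x.
$$

From the initial state $(1,x^1)$ the inventory always covers all remaining capacity, so this problem reproduces (2).

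For each fixed $\theta$, the constraints define a convex set of pairs $(x,y)$, and the cost is convex in $(x,y)$. Hence every $v_Q$ is convex in $x$. Since $\lambda_\theta>0$, the minimizer in (1) is unique, and Assumption 1 holds. The cost is affine in $\xi$ and the constraints do not involve $\xi$, so concavity is preserved.

Now add $\kappa\xi^2$ to the cost, where $\kappa\ge\max_\theta\alpha_\theta^2/(4\lambda_\theta)$. The cost becomes jointly convex in $(x,y,\xi)$ for each $\theta$. The MPC operator then preserves the closed set of continuous functions that are convex in $(x,\xi)$ for each $\theta$. The added term changes no decision and cancels from the gap. ∎

## Appendix B. Proof of Proposition 2

We may specify discounted stage costs directly, since the stage-$t$ costs can be divided by $\beta^{t-1}$. Terms that depend only on the noise affect only $H$. We write inventory costs as convex functions of cumulative sales $S=x^1-x$. The use of a quadratic penalty to induce a prescribed decision follows Boldrin and Montrucchio (1986).

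**Construction.** Let $L,M>1$ be large constants. Divide time into consecutive blocks numbered $k=1,2,\ldots$. For $j=1,\ldots,r$ in turn, include one *decision block*, whose number we denote by $d(j)$. Follow it with one *measurement block* for each summand (3) of $g_j$.

The decision block is a single stage with price factor zero and capacity $L^{d(j)}$. The sale $u=L^{d(j)}w_j$, where $w_j\in[0,1]$, costs $\gamma_jw_j^2/2$.

A measurement block $k$ for a summand with function $F_k$ and weights $a_1,\ldots,a_n$ has $n$ stages. Its $i$th stage has capacity $L^ka_i$ and cost

$$
M(u-L^ka_i\xi)^2.
$$

Up to a term in $\xi$ alone, this has the form required in (2), with a nonnegative price factor. We call $L^ka_i\xi$ the *target* sale. The last stage of the block also carries the inventory cost

$$
\gamma_jL^{k-d(j)}\int_0^{S/L^k}F_k(z)\,dz, \tag{6}
$$

which is convex because $F_k$ is nondecreasing. There are no other inventory costs.

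Let $Z_k=\sum_ia_i\xi_i$, formed from the noise in block $k$. Let $Y_j$ be the sum of $F_k(Z_k)$ over the measurement blocks belonging to $j$. Then $\mathbb E_PY_j=g_j(P)$. The variable $Y_j$ depends only on noise observed after block $d(j)$, and it is bounded independently of $L$ and $M$.

**Step 1: The cost along a path.** Suppose that every measurement sale equals its target. At the end of measurement block $k$ we then have $S/L^k=Z_k+O(1/L)$, uniformly in the noise and in $w\in[0,1]^r$.

The derivative of (6) with respect to $w_i$ is zero for $i>j$. For $i\le j$ it equals

$$
\gamma_jL^{d(i)-d(j)}F_k(S/L^k).
$$

As $L\to\infty$, this converges uniformly to $\gamma_jF_k(Z_k)$ if $i=j$, and to zero if $i<j$.

Fix $\delta\in(0,1)$. Let $H_0$ be the total cost when $w=0$ and all measurement sales are on target, which is a continuous function of the noise alone. Integrating the derivatives from $w=0$ shows that, for large $L$,

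$$
\Big|\text{total cost}-H_0-\sum_j\gamma_j\big(\tfrac12w_j^2+w_jY_j\big)\Big|\le\delta. \tag{7}
$$

Fix $L$ so that this holds with $\delta/2$ in place of $\delta$.

Let $\Lambda$ be the sum of the Lipschitz constants of the costs (6) on $[0,x^1]$. It does not depend on $M$. Call a sales path *accurate* if each measurement sale is within $\Lambda/M$ of its target. Moving all measurement sales of an accurate path to their targets changes its cost by at most $2T\Lambda^2/M$. For large $M$, therefore, (7) holds on every accurate path.

**Step 2: The policy $y_Q$.** Fix $Q$ and any history generated by $y_Q$, including one with noise outside the support of $Q$. It is feasible to change the current sale while keeping all later sales unchanged as functions of the later noise. By optimality, such a change cannot reduce the expected remaining cost under $Q$.

In a measurement stage, change the sale $u$ to its target $u^\star$. This gives $M(u-u^\star)^2\le\Lambda|u-u^\star|$. Hence every path generated by $y_Q$ is accurate.

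In decision block $d(j)$, change $w_j$ to $w^\star=w_{g_j}(Q)$. Both paths are accurate, so we may apply (7) to each and average over future noise under $Q$. The term $H_0$ and the terms with index other than $j$ cancel, leaving

$$
\gamma_j\Big[\tfrac12w_j^2+w_jg_j(Q)-\tfrac12(w^\star)^2-w^\star g_j(Q)\Big]\le2\delta.
$$

By strong convexity, the bracket is at least $(w_j-w^\star)^2/2$. Thus $|w_j-w_{g_j}(Q)|\le2\sqrt{\delta/\gamma_j}$ on every path.

**Step 3: The out-of-sample cost.** Substitute this bound into (7) and take expectations under $P$. We obtain

$$
J(Q,P)=\mathbb E_PH_0+\sum_j\gamma_jK_{g_j}(Q,P)+O(\sqrt\delta).
$$

The implied constant depends only on the $\gamma_j$ and the bounds on the $Y_j$. Taking $H(P)=\mathbb E_PH_0$ and $\delta$ small completes the proof. ∎

## Appendix C. Proof of Proposition 3

The set $\mathcal G$ is a convex cone containing the mean $\mu$ and all constants. Since $K_g$ depends continuously on $g$, we have $\Gamma K_g\in\mathcal K$ for every $g\in\mathcal G$. Define the closed linear subspace

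$$
\mathcal L=\mathcal K\cap(-\mathcal K).
$$

Let $\mathcal Z\subset\mathcal N\times\mathcal M$ consist of the pairs for which $N=\infty$, or $P$ is a point mass, or $N=2$ and $P$ is a fair coin. This set is closed. The main task is to show that $\mathcal L$ contains every continuous function that vanishes on $\mathcal Z$.

**Lemma 2.** *(i) There is a dense linear subspace $\mathcal A\subset C(\mathcal M)$ such that, for each $b\in\mathcal A$, we have $\mu+\epsilon b\in\mathcal G_0$ for all sufficiently small $\epsilon>0$.*

*(ii) Let $\bar P$ be the law of $1-\xi$ when $\xi\sim P$. If $f\in\mathcal K$, then $(N,P)\mapsto f(N,\bar P)$ is in $\mathcal K$.*

**Proof.** (i) Let $\mathcal A$ be the span of the functions $P\mapsto\mathbb E_P\exp(\sum_ia_i\xi_i)$ with $a_i\ge0$. It is an algebra, because multiplication concatenates the lists of weights. It contains the constants and separates distributions, so it is dense by the Stone–Weierstrass theorem.

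For any real $c$, the function $ce^z+c'z$ is nondecreasing on $[0,\sum_ia_i]$ when $c'$ is large. Extend it by constants outside this interval. Since $\mathbb E_P\sum_ia_i\xi_i$ is a nonnegative multiple of $\mu(P)$, summing over the terms of $b$ shows that $b+c''\mu\in\mathcal G_0$ for all large $c''$.

(ii) For $g\in\mathcal G_0$, put $\tilde g(P)=-1-g(\bar P)$. This lies in $\mathcal G_0$, since $z\mapsto-F(\sum_ia_i-z)$ is nondecreasing whenever $F$ is. We have $w_{\tilde g}(Q)=1-w_g(\bar Q)$, and hence

$$
K_{\tilde g}(Q,P)=K_g(\bar Q,\bar P)-\tfrac12-g(\bar P).
$$

It follows that $\Gamma K_{\tilde g}(N,P)=\Gamma K_g(N,\bar P)$. ∎

For $b\in C(\mathcal M)$, write $B_b$ for the result of applying $\Gamma$ to $(Q,P)\mapsto b(Q)$. Thus $B_b(N,P)=\mathbb E[b(P_N)-b(\delta_{\mu_N})]$ for finite $N$.

**Lemma 3.** *Let $t\in(0,1)$. Suppose that $b\in C(\mathcal M)$ has compact support in $\{\mu<t\}$, and that $\chi\in\mathcal G$ is nonnegative and vanishes on $\{\mu\le t\}$. Then $(N,P)\mapsto\chi(P)B_b(N,P)$ belongs to $\mathcal L$.*

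**Proof.** Fix $\eta>0$ and choose $\tilde b\in\mathcal A$ with $\|\tilde b-b\|\le\eta$. For small $\epsilon>0$, Lemma 2 gives

$$
g=\frac{\chi}{\epsilon\eta}+\mu-t-\epsilon\tilde b\in\mathcal G.
$$

For small $\epsilon$, the support assumptions also give the identity

$$
\Big(t-\mu+\epsilon b-\frac\chi{\epsilon\eta}\Big)_{[0,1]}=(t-\mu)_++\epsilon b.
$$

Indeed, on the support of $b$ we have $\chi=0$, and $t-\mu$ is bounded away from both 0 and 1. Elsewhere both sides equal $(t-\mu)_+$.

Projection is nonexpansive, so $w_g$ is within $\epsilon\eta$ of $(t-\mu)_++\epsilon b$. Taking also $\epsilon\|\tilde b\|\le1$, we obtain

$$
\Big|\eta K_g(Q,P)-\frac{(t-\mu(Q))_+\,\chi(P)}\epsilon-b(Q)\chi(P)\Big|\le\eta(\|\chi\|+3).
$$

The operator $\Gamma$ sends the middle term to zero. Letting $\eta\to0$ shows that $\chi B_b\in\mathcal K$. The same argument applies to $-b$. ∎

The next lemma is the linear independence property mentioned in Section 4.2.

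**Lemma 4.** *Let $P$ be nondegenerate, and let $(c_N)_{2\le N<\infty}$ be absolutely summable. Suppose that the signed measure*

$$
\nu=\sum_{N}c_N\big(\operatorname{Law}(P_N)-\operatorname{Law}(\delta_{\mu_N})\big) \tag{8}
$$

*vanishes on all Borel subsets of $\{Q:\mu(Q)\ne\mu(P)\}$. Then $c_N=0$ for all $N\ge3$. Also $c_2=0$, unless $P$ is a fair coin.*

**Proof.** Choose $\tau\in[0,\mu(P))$ such that $q=P((\tau,1])$ lies in $(0,1)$. For $0<r<1$, define

$$
E_r=\{Q:\ Q((\tau,1])=r,\ \ \mu(Q)\ne\mu(P)\}.
$$

This Borel set contains no point mass. The hypothesis therefore gives

$$
\sum_Nc_N\Pr(P_N\in E_r)=0. \tag{9}
$$

We first show that only finitely many $c_N$ are nonzero. For large $n$, the condition $Q((\tau,1])=1/n$ implies $\mu(Q)\le\tau+1/n<\mu(P)$. Hence (9) with $r=1/n$ becomes

$$
\sum_{k\ge1}c_{kn}\binom{kn}kq^k(1-q)^{k(n-1)}=0.
$$

Put $\pi_n=nq(1-q)^{n-1}$, which tends to zero. The first term of the sum is $c_n\pi_n$. Since $\binom{kn}k\le(\mathrm en)^k$, there is an $n_0$ such that, for all $n\ge n_0$,

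$$
|c_n|\le\frac{\mathrm e^2\pi_n}{1-\mathrm e\pi_n}\sup_{N\ge n_0}|c_N|\le\frac12\sup_{N\ge n_0}|c_N|.
$$

Taking the supremum over $n\ge n_0$ shows that all these coefficients vanish.

If some coefficient is nonzero, let $n$ be the largest index with $c_n\ne0$. Neither $1/n$ nor $(n-1)/n$ is a multiple of $1/N$ for any $N<n$. Thus (9) gives

$$
\Pr(P_n\in E_{1/n})=\Pr(P_n\in E_{(n-1)/n})=0.
$$

Condition on the event that the first sample exceeds $\tau$ and the others do not. The samples remain independent, and their sum is almost surely $n\mu(P)$. Each therefore has conditional variance zero. It follows that $P$ is supported on two points, and comparing means gives $q=1/n$.

Conditioning instead on the event that all but one of the samples exceed $\tau$ gives $q=(n-1)/n$. Hence $n=2$ and $P$ is a fair coin. ∎

**Lemma 5.** *The space $\mathcal L$ contains every continuous function that vanishes on $\mathcal Z$.*

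**Proof.** Let $\zeta$ be a finite signed measure on $\mathcal N\times\mathcal M$ that annihilates $\mathcal L$. By the Hahn–Banach and Riesz representation theorems, it suffices to show that $\zeta$ is carried by $\mathcal Z$.

Let $\zeta_N$ be the restriction of $\zeta$ to $\{N\}\times\mathcal M$, and put $\rho=\sum_{N\in\mathcal N}|\zeta_N|$. We can write $\zeta_N(dP)=c_N(P)\rho(dP)$ with $\sum_N|c_N(P)|\le1$ everywhere. Define

$$
\Phi_b(P)=\sum_{N\in\mathcal N}c_N(P)B_b(N,P).
$$

This is linear in $b$ and satisfies $|\Phi_b|\le2\|b\|$. For $t$, $b$, and $\chi$ as in Lemma 3,

$$
\int\chi\,\Phi_b\,d\rho=0. \tag{10}
$$

We now vary $\chi$ and differentiate with respect to its weights, a device from ridge-function approximation (Leshno et al. 1993). Fix $t'>t$ and nonnegative integers $n_1,\ldots,n_k$ with sum $n$. For $a\in[0,(t'-t)/k]^k$, let

$$
\chi_a(P)=\mathbb E_P\Big[\Big(\mu(P)+\sum_{i=1}^ka_i\xi_i-t'\Big)_+^{n+1}\Big].
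$$

This function is nonnegative and vanishes on $\{\mu\le t\}$. It also lies in $\mathcal G$. Indeed, replacing $\mu(P)$ by the average of $\ell$ further samples gives a function of the form (3), with uniform error $O(\ell^{-1/2})$.

The integral $\int\chi_a\Phi_b\,d\rho$ is $n$ times continuously differentiable in $a\in\mathbb R^k$, and by (10) it vanishes on the stated cube. Differentiating $n_i$ times in each $a_i$ at $a=0$ gives

$$
\int\prod_{i=1}^k\mathbb E_P[\xi^{n_i}]\;(\mu(P)-t')_+\,\Phi_b(P)\,\rho(dP)=0.
$$

Products of moments span a dense subspace of $C(\mathcal M)$ by the Stone–Weierstrass theorem. Therefore $\Phi_b=0$ for $\rho$-almost every $P$ in $\{\mu>t'\}$. Letting $t'\downarrow t$ gives the same conclusion on $\{\mu>t\}$.

Apply this to every rational $t\in(0,1)$ and a countable dense set of the corresponding functions $b$. Outside a single $\rho$-null set, we obtain $\Phi_b(P)=0$ for every continuous $b$ with compact support in $\{\mu<\mu(P)\}$. By Lemma 2(ii), the reflection of $\zeta$ also annihilates $\mathcal L$. The same conclusion therefore holds for compact supports in $\{\mu>\mu(P)\}$.

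For all these $b$ we have $B_b(\infty,P)=0$. Thus, for $\rho$-almost every $P$, the measure (8) with coefficients $c_N(P)$ vanishes on the open set $\{\mu\ne\mu(P)\}$. By Lemma 4, for such $P$ we have $c_N(P)=0$ whenever $(N,P)\notin\mathcal Z$. Hence $\zeta$ is carried by $\mathcal Z$. ∎

**Proof of Proposition 3.** Let $f$ be continuous and satisfy (L1)–(L3), and fix $\eta>0$. The function $\sqrt{-f(\infty,\cdot)}$ is continuous and vanishes on point masses. Approximating it closely enough by some $b\in\mathcal A$ gives

$$
\big|f(\infty,P)+\big(b(P)-b(\delta_{\mu(P)})\big)^2\big|\le\eta\qquad\text{for all }P.
$$

For small $\epsilon>0$, the function $g=\mu/2-3/4+\epsilon b$ lies in $\mathcal G_0$ and takes values in $[-1,0]$. Thus $w_g=-g$ and

$$
K_g(Q,P)=\tfrac12\big(g(Q)-g(P)\big)^2-\tfrac12g(P)^2.
$$

Set $f_1=2\epsilon^{-2}\Gamma K_g\in\mathcal K$. Then $f_1(\infty,P)=-(b(P)-b(\delta_{\mu(P)}))^2$. Both $f$ and $f_1$ satisfy (L1) and (L3), so $|f-f_1|\le\eta$ throughout $\mathcal Z$.

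The continuous function

$$
f_2=\operatorname{sign}(f-f_1)\,\big(|f-f_1|-\eta\big)_+
$$

vanishes on $\mathcal Z$, and so lies in $\mathcal L$ by Lemma 5. Hence $f_1+f_2\in\mathcal K$ and $\|f-f_1-f_2\|\le\eta$. Since $\mathcal K$ is closed, $f\in\mathcal K$. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Statement 3 implies statement 2 by Lemma 1. Statement 2 implies statement 1 by Proposition 1, because continuity and the three laws are preserved under uniform limits.

Assume statement 1. Proposition 3 gives a finite sum $K=\sum_j\gamma_jK_{g_j}$, with $\gamma_j>0$ and $g_j\in\mathcal G_0$, such that $\|f-\Gamma K\|\le\varepsilon/2$. Proposition 2 gives a selling problem with $|J(Q,P)-H(P)-K(Q,P)|\le\varepsilon/4$ everywhere. Applying $\Gamma$ removes $H$ and yields $\|\Delta-\Gamma K\|\le\varepsilon/2$. ∎

**Proof of Corollary 1.** (i) Apply Theorem 1 with $\varepsilon=1$ to $f(N,P)=4e_N\sigma^2(P)/v$. Here $e_N=1$ for $N\in S$, $e_2=-1/2$, and $e_N=-1$ otherwise.

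(ii) By the Tietze extension theorem, there is a continuous $u$ equal to $2$ on $A$, to $-2$ on $B$, and to $0$ on the point masses. Take $f(N,P)=u(P)$ for $3\le N\le n$ and $f=0$ otherwise, and use $\varepsilon=1$.

(iii) The three laws imply $\Delta\le0$ on $\mathcal Z$. For any point outside the closed set $\mathcal Z$, there is a continuous $f$ that equals 2 at that point and vanishes on $\mathcal Z$. This function satisfies the three laws, so some selling problem has a positive gap at that point. ∎

## Appendix E. Proofs of Theorem 2 and Proposition 4

**Proof of Theorem 2.** The term $z'^2/(4s')$ is continuous on $\mathcal X$ because $|z'|\le2s'$. The cost is convex in $(x,x')$ and the constraints are linear, so every $v_Q$ is convex in the state. The cost is strictly convex in the free decisions $(s',z')$. Hence Assumption 1 holds.

The current position $z$ enters the Bellman equation only through the term $-z\xi$. From stage 2 onward the capacity $s$ is fixed. If $s=0$ then $z'=0$, and otherwise a planner with model $Q$ minimizes

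$$
\frac{z'^2}{4s}+\frac{z'\xi}2-\beta\mu(Q)z'.
$$

In both cases the position taken in stage $t\ge2$ is $su_t$, where $u_t=2\beta\mu(Q)-\xi^t\in[-1,2]$.

Write $\mu=\mu(P)$. Omit the policy-independent cost $-(\xi^t)^2/4$ from every stage, and assign the expected revenue of each position to the stage in which it is taken. The expected cost under $P$ is then

$$
\frac{s^2}2-s\beta^2(\sigma^2+\mu^2)+s\sum_{t\ge2}\beta^{t-1}\,\mathbb E_P\Big[\frac{(u_t+\xi^t)^2}4-\beta\mu u_t\Big].
$$

Each expectation in the sum equals $\beta^2(\mu(Q)-\mu)^2+\beta(1-\beta)\mu^2$. The cost therefore simplifies to

$$
\frac{s^2}2-s\beta^2\sigma^2+s\beta^2h(\mu(Q)-\mu)^2.
$$

Setting $P=Q$ shows that the planner chooses $s=\beta^2\sigma^2(Q)$. Consequently,

$$
J(Q,P)-J(P,P)=\beta^4\Big[\tfrac12\big(\sigma^2(Q)-\sigma^2\big)^2+h\,\sigma^2(Q)\big(\mu(Q)-\mu\big)^2\Big]. \tag{11}
$$

For a point mass $Q$ this equals $\beta^4\sigma^4/2$, which proves the claim about MPC.

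For SDP, let $S_i$ be the sum of the $i$th powers of the centered samples. Then $\mu_N-\mu=S_1/N$, and $\sigma_N^2=\sigma^2(P_N)$ equals $S_2/N-S_1^2/N^2$. Independence gives

$$
\mathbb E S_2^2=\mathbb E[S_1^2S_2]=Nm_4+N(N-1)\sigma^4,\qquad \mathbb E S_1^4=Nm_4+3N(N-1)\sigma^4.
$$

It follows that

$$
\begin{aligned}
\mathbb E\sigma_N^4&=\frac{N-1}{N^3}\big[(N-1)m_4+(N^2-2N+3)\sigma^4\big],\\
\mathbb E\big[\sigma_N^2(\mu_N-\mu)^2\big]&=\frac{N-1}{N^3}\big[m_4+(N-3)\sigma^4\big].
\end{aligned}
$$

Substituting these and $\mathbb E\sigma_N^2=(N-1)\sigma^2/N$ into (11), and subtracting $\beta^4\sigma^4/2$, gives (5). The final assertion follows because $m_4\ge\sigma^4$, with equality for fair coins. ∎

**Proof of Proposition 4.** By continuity and (L2), the hypothesis gives $\Delta(\infty,P)=0$ for all $P$. Thus the policy with model $\delta_{\mu(P)}$ is optimal from $x^1$ under $P$.

By telescoping, the excess cost of any policy under $P$ equals

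$$
\sum_{t\ge1}\beta^{t-1}\,\mathbb E\Big[\varphi(x^t,x^{t+1},\xi^t)+\beta\,\mathbb E_P[v_P(x^{t+1},\xi')]-v_P(x^t,\xi^t)\Big].
$$

Each integrand is nonnegative, and by uniqueness it vanishes only when $x^{t+1}=y_P(x^t,\xi^t)$. The models $P$ and $\delta_{\mu(P)}$ therefore generate the same states almost surely.

By Appendix A, each state is continuous in the model and the preceding noise. If $P$ has full support, the two models thus generate the same states for every noise sequence. Distributions with full support are dense in $\mathcal M$, so the same is true of the models $Q$ and $\delta_{\mu(Q)}$ for every $Q$. Taking $Q=P_N$ shows that $\Delta$ is identically zero. ∎
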